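\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\ts}{\mathsf t}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Comparison for Controlled McKean--Vlasov Contagion\\ with Unbounded Killing and Default Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove comparison principles for the HJB equation of controlled McKean--Vlasov contagion. The model has any finite number of populations, Lipschitz drift, and constant, possibly zero, idiosyncratic and common volatilities. The killing rate may grow exponentially and may be infinite below a default barrier. Without barriers, comparison holds for bounded semicontinuous solutions on the whole state space. With barriers, it holds under density bounds $M$ for which $\diag(M)\Gamma$ has spectral radius less than one, where $\Gamma$ is the contagion matrix, and it can fail at radius one. In both settings the value function is the unique viscosity solution. We then remove the smallness condition, so that default cascades occur. Here the drift depends only on the control, and the killing rate and loss penalty are monotone. Any nonzero common noise then gives comparison, and characterizes the value, at every state with bounded densities that are supported above the barriers and subcritical near them.
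\end{abstract}

\noindent\textbf{Keywords.} McKean--Vlasov equations, default cascades, unbounded killing, common noise, HJB equations, comparison principle

\noindent\textbf{MSC codes.} 49L25, 35R15, 60H30, 93E20, 91G40

\section{Introduction}

In mean-field models of default contagion, every failure lowers the safety margin of the surviving institutions. A failure may be triggered by a clock whose rate depends on the margin, or by the crossing of a barrier. The second mechanism is the first with an infinite rate. It makes the loss feedback singular, and a positive fraction of the system can then fail in one instant. We study the Hamilton--Jacobi--Bellman (HJB) equation of a regulator who acts on such a system under common noise.

Zhang and Wang \cite[Theorem~3]{ZW} give a comparison principle for this equation with two populations, nondegenerate idiosyncratic noise, a bounded Lipschitz rate, and uniformly continuous solutions. The bound on the rate is the main restriction. It excludes the exponential rate of their economic model, and their estimate of the killing term degenerates as the rate steepens. Without that bound the Hamiltonian can be infinite on a dense set of states. The singularity also enters the transport term, because the contagion drift is proportional to the default rate.

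There are three main results. First, Theorem~\ref{thm:one} proves comparison and characterizes the value function for any number of populations, semicontinuous solutions, degenerate noise, and rates $\lambda$ such that $\log(1+\lambda)$ is Lipschitz. It also allows absorbing barriers under a spectral condition on the densities and the contagion matrix. Second, Theorem~\ref{thm:two} treats arbitrary contagion strength, for monotone data and drifts that depend only on the control. If the common noise is nonzero, comparison holds at every state that lies above the barriers and has bounded densities that are subcritical near them, whatever cascades occur later. Third, under the same structural assumptions, Theorem~\ref{thm:three} shows that the steep-killing values converge to the barrier value and characterizes the limit at those states.

The proofs make no estimate on a difference of Hamiltonians. From a subsolution and a supersolution we construct two state trajectories with the same noise and the same control, and the expected gap between the two functions at the end is at least the initial gap, up to a small error. The trajectories run on a clock that counts both time and losses. On this clock infinite rates become bounded and cascades become continuous. It remains to compare the two trajectories path by path.

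Besides \cite{ZW}, three comparison theorems are close to ours. Ekren, He, Lan and Tan \cite{EHLT} treat finite measures, with a finite Hamiltonian and no common noise. Bayraktar, Ekren, He and Zhang \cite{BEHZ} treat state- and law-dependent common noise, without absorption. Cardaliaguet, Jackson and Souganidis \cite{CJS} treat absorption with nondegenerate idiosyncratic noise, without common noise or singular feedback. We know of no earlier comparison principle that combines absorption with common noise and contagion. Those papers also cover features that we do not, such as variable volatility, higher dimension or individual controls.

Section~\ref{sec:model} defines the model and the equation. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} contains the main proofs, and Section~\ref{sec:end} concludes. The steep-killing limit and two counterexamples are in the appendices.

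\paragraph{Related literature.}
Contagion through hitting times and its jumps are studied in \cite{DIRT,HLS,LS2}, and its approximation by smooth feedback in \cite{HPRRS}. For controlled versions see Cuchiero, Reisinger and Rigger \cite{CRR} and Hambly and Jettkant \cite{HJ}; the latter also consider a steep-killing limit. Our contraction estimate adapts the weak-feedback argument of Ledger and S{\o}jmark \cite{LS1}, extended to heterogeneous systems in \cite{FS}. The use of least solutions, and of a small shift of the initial state to dominate other solutions, follows Cuchiero, Rigger and Svaluto-Ferro \cite{CRS}.

For comparison on Wasserstein space see \cite{CGKPR,BEZ,DJS}. The last two papers treat common noise as a second derivative along translations, as we do. Our clock is the one used for constrained martingale problems; see Costantini and Kurtz \cite{CK}, who deduce uniqueness from comparison. The opposite passage, from a viscosity inequality to a process, is in the spirit of stochastic viability \cite{BPQR} and convex duality \cite{FV}. We implement it by the resolvent construction of \cite[Section~4.5]{EK}. We also use a perturbation scheme of Borwein--Preiss type \cite{BoP} and the half-relaxed limits of \cite{BP}.

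\section{Model}\label{sec:model}

\subsection{Finite-type model with unbounded and infinite killing}

Fix $K\ge1$, $T>0$ and a compact metric action space $A$. Let $\cD$ be the set of tuples $\nu=(\nu^1,\dots,\nu^K)$ of sub-probability measures on $\R$ with finite second moments. Put
\[
L^k(\nu)=1-\nu^k(\R),\qquad m(\nu)=1+\sum_k\ip{x^2}{\nu^k},\qquad
d(\nu,\eta)=\sum_k\sup_{|f(0)|\le1,\ \mathrm{Lip}f\le1}\ip f{\nu^k-\eta^k}.
\]
The sets $\{m\le R\}$ are $d$-compact, and on them $d$ metrizes weak convergence. Unless $d$ is named, $\cD$ carries the \emph{strong} topology: weak convergence together with convergence of $m$. This is the $W_2$ topology of the measures $\nu^k+L^k\delta_\partial$ in \cite{ZW}. Translation by $y$ is denoted by $\tau_y$. Inequalities between vectors are componentwise.

Type $k$ has a barrier $x_k\in[-\infty,\infty)$. It is \emph{hard} if $x_k$ is finite and \emph{soft} otherwise. Its killing rate is $\bar\lambda_k(x,a)=\lambda_k(x,a)$ for $x\ge x_k$, and $\bar\lambda_k(x,a)=+\infty$ for $x<x_k$.

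\begin{assumption}\label{ass:one}
The constants $\sigma_0,\sigma_k,\Gamma_{k\ell}$ are nonnegative. The functions $b_k:\R\times\cD\times A\to\R$, $\lambda_k:\R\times A\to[0,\infty)$, $c:A\to\R$ and $\Phi:[0,1]^K\to\R$ are continuous. For some $C_0$,
\[
|b_k(x,\nu,a)-b_k(y,\eta,a)|\le C_0\bigl(|x-y|+d(\nu,\eta)\bigr),\qquad
\Bigl|\log\frac{1+\lambda_k(x,a)}{1+\lambda_k(y,a)}\Bigr|\le C_0|x-y| .
\]
\end{assumption}

This assumption is in force throughout. It covers bounded Lipschitz rates and the uncapped rate $\lambda_{\mathrm{base},k}\exp\{\gamma_k(x_{b,k}-x)-\eta_ka^k\}$ of \cite{ZW}. Fix $\kappa\ge0$ such that every $b_k+\kappa x$ is nondecreasing in $x$.

Let $\mathcal R$ be the compact space of measures $\alpha$ on $[0,T]\times A$ whose first marginal is Lebesgue measure. Fix $(t,\nu)$, $\alpha\in\mathcal R$ and a common-noise path $z\in C[0,T]$. An \emph{input} is a Borel map $\eta:[t,T]\to\cD$ with $m(\eta_s)$ bounded. With $W$ a Brownian motion, define $X=X^{k,x}$ and its survival weight by
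\begin{equation}\label{eq:X}
\begin{aligned}
X_s&=x+\int_{[t,s]\times A}b_k(X_r,\eta_r,a)\,d\alpha+\sigma_k(W_s-W_t)+z_s-z_t-\bigl(\Gamma(L(\eta_s)-L(\nu))\bigr)_k,\\
Z_s&=\exp\Bigl(-\int_{[t,s]\times A}\lambda_k(X_r,a)\,d\alpha\Bigr).
\end{aligned}
\end{equation}
Let $\mathsf E^k$ denote integration over $W$ and over $x$ against the initial measure $\nu^k$. Set
\begin{equation}\label{eq:T}
\ip f{\cT(\eta)^k_s}=\mathsf E^k\Bigl[f(X_s)Z_s;\ \inf_{[t,s]}X\ge x_k\Bigr].
\end{equation}
A \emph{solution} of the state equation is a fixed point $(\nu_s)$ of $\cT$.

A state is \emph{settled} if $\nu^k((-\infty,x_k))=0$ for all $k$. An unsettled state causes an immediate cascade. We write $\Delta(\nu)$ for the least nonnegative solution of
\begin{equation}\label{eq:cascade}
\Delta_k=\nu^k\bigl((-\infty,x_k+(\Gamma\Delta)_k)\bigr),\qquad k=1,\dots,K.
\end{equation}
By Tarski's theorem it exists and lies below every $\Delta$ that satisfies \eqref{eq:cascade} with ``$\ge$''.

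The letter $M$ denotes a vector in $[0,\infty)^K$ with $M_k=0$ for soft types. Let $\rho(M)$ be the spectral radius of $\diag(M)\Gamma$, and let
\[
\cS_M=\bigl\{(t,\nu)\in[0,T]\times\cD:\ \nu^k\le M_ke^{-\kappa(T-t)}\,dx\ \text{ for every hard }k\bigr\}.
\]
If all types are soft, then $\cS_M=[0,T]\times\cD$ and $\rho(M)=0$ for every $\Gamma$. Below, $\cS$ stands for either $\cS_M$ or $[0,T]\times\cD$.

\subsection{Control objective}

A \emph{control rule} is a law of $(W^0,\alpha)$ on $C[0,T]\times\mathcal R$ under which $W^0$ is a Brownian motion for the filtration generated by the pair. It is \emph{strict} if $\alpha=ds\,\delta_{a_s}$ with $a$ progressively measurable for $W^0$. We use the classical facts that control rules form a weakly compact set and that strict rules are dense in it \cite{ENJ,CDL}. With $z=\sigma_0W^0$, the value function is the following infimum over control rules:
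\begin{equation}\label{eq:V}
V(t,\nu)=\inf\ \E\Bigl[\Phi(L(\nu_T))+\int_{[t,T]\times A}c\,d\alpha\Bigr].
\end{equation}

\subsection{The killed HJB equation}

Let $\delta_k\varphi$ be the linear derivative in $\nu^k$, including the dependence through $L^k$. Let $D\varphi=\frac d{dy}\varphi(t,\tau_y\nu)|_{y=0}$. Define
\begin{align*}
Q_k\varphi(x)&=-\delta_k\varphi(x)-\sum_\ell\Gamma_{\ell k}\ip{\partial_x\delta_\ell\varphi}{\nu^\ell},\\
\mathcal G^a\varphi&=\sum_k\ip{b_k(\cdot,\nu,a)\partial_x\delta_k\varphi+\tfrac12\sigma_k^2\partial_{xx}\delta_k\varphi}{\nu^k},\\
\cL^a\varphi&=\partial_t\varphi+\mathcal G^a\varphi+\tfrac12\sigma_0^2D^2\varphi+\sum_k\ip{\bar\lambda_k(\cdot,a)Q_k\varphi}{\nu^k}.
\end{align*}
The equation is that of \cite{ZW}, with rates in $[0,\infty]$:
\begin{equation}\label{eq:HJB}
\inf_{a\in A}\{\cL^aV+c(a)\}=0 .
\end{equation}
The quantity $Q_k\varphi(x)$ is the marginal cost of a type-$k$ default at $x$. Indeed, for $0\le\eta\le\nu$ with vector of masses $|\eta|$, the state after the default of $\eta$ is $(\nu\ominus\eta)^k=\tau_{-(\Gamma|\eta|)_k}(\nu^k-\eta^k)$, and
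\begin{equation}\label{eq:ominus}
\frac d{d\varepsilon}\varphi(t,\nu\ominus\varepsilon\eta)\Big|_{\varepsilon=0}=\sum_k\ip{Q_k\varphi}{\eta^k}.
\end{equation}

Let $P\nu$ denote a vector made of $L(\nu)$ and finitely many integrals $\ip f{\nu^k}$ with $f\in C_c^\infty(\R)$. A function $F(t,P\nu)$ with $F\in C^2$ is \emph{cylindrical}. An \emph{upper test} is a function
\[
F\Bigl(t,P\nu,\sum_k\ip g{\nu^k}\Bigr),\qquad F,g\in C^2,\quad g\ge x^2,\quad g''\text{ bounded},
\]
where the derivative of $F$ in its last variable has a positive lower bound whenever the other variables stay bounded. \emph{Lower tests} are the negatives of upper tests.

Let $\widehat\R$ be the one-point compactification of $\R$, and let $B_k=\widehat\R\setminus(x_k,+\infty)$. For a cylindrical function, $Q_k$ extends continuously to $\widehat\R$. For an upper test it tends to $-\infty$ at infinity. An upper test is \emph{admissible} at a point if $Q_k\varphi<0$ on $B_k$ for all $k$. For a lower test we require $Q_k\varphi>0$. Then $\cL^a\varphi$ is well defined, although it may be infinite.

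\begin{definition}
A bounded upper semicontinuous $u$ is a \emph{subsolution} on $\cS$ if $\inf_a\{\cL^a\varphi+c(a)\}\ge0$ at every global maximum point of $u-\varphi$ with $t<T$ at which the upper test $\varphi$ is admissible. A bounded lower semicontinuous $w$ is a \emph{supersolution} if the reverse inequality holds at the corresponding minimum points for lower tests. A \emph{viscosity solution} is both.
\end{definition}

Without barriers every test is admissible. With barriers, admissibility is the viscosity form of the boundary condition $Q_kV=0$ on $(-\infty,x_k]$.

\section{Comparison principles and optimal control characterization}\label{sec:results}

\begin{proposition}[Pathwise well-posedness]\label{prop:wp}
Let $\rho(M)<1$. For every $(t,\nu)\in\cS_M$, $z$ and $\alpha$, the state equation has a unique solution. It is settled and stays in $\cS_M$. It satisfies $L(\nu_t)=L(\nu)+\Delta(\nu)$, and $\nu_t=\nu$ if $\nu$ is settled. The map $(t,\nu,z,\alpha,s)\mapsto\nu_s$ is $d$-continuous on sets where $m(\nu)$ is bounded, and is strongly continuous for fixed $(t,\nu)$.
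\end{proposition}

\begin{theorem}[Comparison with unbounded and infinite killing]\label{thm:one}
Let Assumption~\ref{ass:one} hold and let $\rho(M)<1$.
\begin{enumerate}
\item[(i)] Let $u$ be a subsolution and $w$ a supersolution on $\cS_M$. If $u\le w$ at the settled states with $t=T$, then $u\le w$ at all points with $t<T$.
\item[(ii)] $V$ is the unique viscosity solution of \eqref{eq:HJB} on $\cS_M$ with $V(T,\nu)=\Phi(L(\nu)+\Delta(\nu))$. An optimal control rule exists, and strict rules give the same value.
\end{enumerate}
Without barriers, both statements hold on $[0,T]\times\cD$ for every $K$ and every $\Gamma$.
\end{theorem}

The comparison theorem of \cite{ZW} is the case of two soft types, bounded rates, $\sigma_k>0$ and uniformly continuous $u,w$. Here we read their Lipschitz condition on the drift in the bounded-Lipschitz metric, as in their well-posedness result, or in $W_1$. Drifts that are Lipschitz only for $W_2$ on $\R\cup\{\partial\}$, such as $|L^1-L^2|^{1/2}$, are not covered.

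The condition $\rho(M)<1$ prevents cascades after the initial time. We remove it under the following structure.

\begin{assumption}\label{ass:two}
Each $b_k$ depends only on $a$, each $\lambda_k$ is nonincreasing in $x$, and $\Phi$ is nondecreasing.
\end{assumption}

Call $\nu$ \emph{regular} if it is settled, its hard components have bounded densities, and for some $M$ with $\rho(M)<1$ the density of each hard $\nu^k$ is at most $M_k$ near $x_k$. Bounded densities that tend to zero at the barriers qualify for every $\Gamma$. In particular, regular states are dense among settled states. To allow for a cascade at the horizon, put
\[
\Phi^+(\nu)=\inf_{\gamma>0}\Phi\bigl(L(\nu)+\Delta(\tau_{-\gamma}\nu)\bigr).
\]

\begin{theorem}[Comparison through default cascades]\label{thm:two}
Let Assumptions~\ref{ass:one} and~\ref{ass:two} hold, with $K$ and $\Gamma$ arbitrary. Let $u$ be a subsolution and $w$ a supersolution on $[0,T]\times\cD$, with $u(T,\cdot)\le\Phi^+$ and $w(T,\cdot)\ge\Phi\circ L$. Let $t<T$.
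\begin{enumerate}
\item[(i)] $u(t,\tau_\varepsilon\nu)\le w(t,\nu)$ for every $\nu\in\cD$ and $\varepsilon>0$.
\item[(ii)] If $\sigma_0>0$, then $u(t,\nu)\le w(t,\nu)$ for every regular $\nu$.
\end{enumerate}
\end{theorem}

Since $\Phi^+\ge\Phi\circ L$, the terminal data need not be ordered. Regularity is required only of the state at which the functions are compared. The proof does not use uniqueness for the state equation.

Under Assumption~\ref{ass:two}, $\cT$ acts as a monotone map on nondecreasing loss paths. It therefore has a least fixed point, which we use in \eqref{eq:V}. Put $\chi(y)=\min\{y^+,1\}$. Let $V_n$ be the value of the model without barriers whose rates are $\lambda_k+n\chi(x_k-x)$.

\begin{theorem}[Steep killing and the value with cascades]\label{thm:three}
Let Assumptions~\ref{ass:one} and~\ref{ass:two} hold. Then $V_n$ increases to a function $v$. For $t<T$ we have $v=V$, and an optimal control rule exists. The function $v$ is a supersolution with $v(T,\cdot)=\Phi\circ L$. Its upper semicontinuous envelope $v^*$ is a subsolution with $v^*(T,\cdot)\le\Phi^+$.

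At each of the following points with $t<T$, $V$ is continuous and $u\le V\le w$ for all $u,w$ as in Theorem~\ref{thm:two}:
\begin{enumerate}
\item[(i)] $(t,\tau_y\nu)$, for any $\nu$ and all $y$ outside a countable set that depends on $(t,\nu)$;
\item[(ii)] $(t,\nu)$, for any regular $\nu$, provided $\sigma_0>0$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Two hypotheses that cannot be dropped]\label{prop:sharp}
Theorem~\ref{thm:one}(i) can fail when $\rho(M)=1$. Theorem~\ref{thm:two}(ii) can fail when $\sigma_0=0$.
\end{proposition}

\section{Proofs of the main analytical results}\label{sec:proofs}

We repeatedly use the following fact: if $\rho(M)<1$ and $0\le e\le\diag(M)\Gamma e$, then $e=0$.

\subsection{Controlled well-posedness}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Constants in this proof depend on upper bounds for $m(\nu)$ and $\|z\|_\infty$. Put $W^*=\sup|W|$.

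\emph{Step 1: a priori estimates.} We have $|b_k(x,\eta,a)|\le C(|x|+m(\eta)^{1/2})$. By Gronwall's inequality, every solution on an interval $[t,t']$ satisfies
\begin{equation}\label{eq:apriori}
m(\nu_s)\le C,\qquad |X_s^{k,x}|\le C(1+|x|+W^*).
\end{equation}
For any input and $x>x'$, the choice of $\kappa$ gives
\begin{equation}\label{eq:flow}
X^{k,x}_s-X^{k,x'}_s\ge e^{-\kappa(s-t)}(x-x').
\end{equation}
Hence the outputs of $\cT$ lie in $\cS_M$. Also, for a hard type and fixed $W$ and $s$, the event in \eqref{eq:T} is $\{x\ge x^*\}$. The threshold $x^*$ is the only starting point with $\inf_{[t,s]}X=x_k$.

Consider two paths that are bounded by $B$ and differ by at most $\varepsilon$ on a time interval of length $h$. Let $I_\upsilon$, $\upsilon\in[0,1]$, be the integral of $\lambda_k$ along their linear interpolation. Then $\log(h+I_\upsilon)$ is $C_0\varepsilon$-Lipschitz in $\upsilon$, and $I_\upsilon\le Che^{C_0B}$. Thus $|\partial_\upsilon e^{-I_\upsilon}|\le C_0\varepsilon(h+I_\upsilon)e^{-I_\upsilon}$, and the two survival weights satisfy
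\begin{equation}\label{eq:weight}
|Z-Z'|\le C\varepsilon\min\{1,he^{C_0B}\}.
\end{equation}

\emph{Step 2: contraction.} For $R$ large and $h$ small, $\cT$ preserves the inputs on $[t,t+h]$ with $m\le R$, and the second bound in \eqref{eq:apriori} holds for them. For two such inputs put $e_k=\sup_s|L^k(\eta_s)-L^k(\eta'_s)|$, $e=(e_1,\dots,e_K)$ and $e_0=\sup_sd(\eta_s,\eta'_s)$. The type-$k$ paths differ by at most
\[
\varepsilon_k=e^{C_0h}\bigl((\Gamma e)_k+C_0he_0\bigr).
\]
By \eqref{eq:flow}, the thresholds differ by at most $e^{\kappa h}\varepsilon_k$ and are bounded by $C(1+W^*)$. By \eqref{eq:apriori} and \eqref{eq:weight}, $\mathsf E^k|Z-Z'|\le o(1)\varepsilon_k$ as $h\to0$, uniformly under our bounds on $\nu$ and $z$. The distances between the outputs therefore satisfy
\[
\hat e_k\le(M_k+o(1))\varepsilon_k,\qquad \hat e_0\le C\sum_k\varepsilon_k .
\]
So $(\hat e,\hat e_0)$ is bounded by a nonnegative matrix times $(e,e_0)$. As $h\to0$, this matrix tends to a block triangular matrix with diagonal blocks $\diag(M)\Gamma$ and $0$. Hence, for small $h$, $\cT$ is a contraction for a weighted maximum of $e_0,\dots,e_K$. It preserves $d$-continuous inputs, because thresholds carry no mass. The unique fixed point is thus $d$-continuous.

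\emph{Step 3: continuation and stability.} The vector $L(\nu_t)-L(\nu)$ solves \eqref{eq:cascade}, which has only one solution when $\rho(M)<1$. In particular $\nu_t=\nu$ for settled $\nu$. All outputs are settled. The Markov property of \eqref{eq:X} therefore lets us restart and concatenate, and \eqref{eq:apriori} gives a uniform step $h$.

Now let $(t_n,\nu_n,z_n,\alpha_n)$ converge with $m(\nu_n)$ bounded. Parametrize by elapsed time, extending $z_n$ and $\alpha_n$ beyond $T$ if necessary. Use the limiting solution as input for all the maps $\cT_n$. If $x_n\to x$ and $s_n\to s$, the paths \eqref{eq:X} converge uniformly by Gronwall's inequality. For $f\in C_b$, the integrands in \eqref{eq:T} then converge unless $x$ is the threshold. So the outputs converge in $d$, uniformly in time. The contraction is uniform, so the fixed points converge, and we iterate over the steps. For fixed $\nu$, \eqref{eq:apriori} makes the second moments uniformly integrable, which gives strong continuity.
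\end{proof}

\subsection{Coupling a subsolution and a supersolution}

No smallness or monotonicity is assumed in this subsection or the next. Put $\Theta=T+2K+1$ and fix $t_0<T$.

A \emph{driver} is a triple $(\ts,\alpha,z)$ as follows. The map $\ts:[0,\Theta]\to[t_0,T]$ is nondecreasing, $1$-Lipschitz and onto. The measure $\alpha$ on $[0,\Theta]\times A$ has first marginal $d\ts$. The path $z$ is continuous, starts at $0$, and is constant on every interval where $\ts$ is constant. We call such intervals \emph{flat}.

\begin{definition}
A \emph{trajectory} with drift $b$ is a continuous path $(\ts(\theta),\nu_\theta)$ in $\cS$ such that $L_\theta=L(\nu_\theta)$ is nondecreasing and the following hold for each $k$.
\begin{enumerate}
\item[(a)] $\nu_\theta$ is settled for $d\ts$-almost every $\theta$, and $\int\ip{\lambda_k(\cdot,a)}{\nu^k_\theta}\,d\alpha<\infty$.
\item[(b)] Put $S_\theta=z_\theta-(\Gamma(L_\theta-L_0))_k$ and $f_\theta=f(\cdot-S_\theta)$. There is a measure $\zeta\ge0$ on $[0,\Theta]\times(-\infty,x_k]$, with first marginal at most $d\theta$, such that for all $f\in C_b^2$,
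\begin{equation}\label{eq:traj}
\ip{f_\theta}{\nu^k_\theta}=\ip f{\nu_0^k}+\int_{[0,\theta]\times A}\ip{b_kf_r'+\tfrac12\sigma_k^2f_r''-\lambda_kf_r}{\nu_r^k}\,d\alpha-\int_{[0,\theta]\times\R}f_r(x)\,d\zeta .
\end{equation}
\end{enumerate}
\end{definition}

\begin{proposition}[Coupling]\label{prop:coupling}
Let $u$ be a subsolution on $\cS$ for a drift $b$, and $w$ a supersolution for a drift $\tilde b$, both as in Assumption~\ref{ass:one}. Let $(t_0,\nu_0),(t_0,\tilde\nu_0)\in\cS$ and $\epsilon>0$. There are a random driver and two random trajectories for this driver, with drifts $b,\tilde b$ and initial states $\nu_0,\tilde\nu_0$, such that
\[
u(t_0,\nu_0)-w(t_0,\tilde\nu_0)\le\E\bigl[u(T,\nu_\Theta)-w(T,\tilde\nu_\Theta)\bigr]+\epsilon .
\]
\end{proposition}

The proof uses four lemmas.

\begin{lemma}[Semicontinuity of the generator]\label{lem:usc}
Let $\varphi$ be an upper test or a cylindrical function. Suppose that $Q_k\varphi<0$ on $B_k$ for all $k$ at $y=(t,\nu)$. Then the same holds near $y$, and $(y',a')\mapsto\cL^{a'}\varphi(y')$ is upper semicontinuous at $(y,a)$ for each $a$.
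\end{lemma}

\begin{proof}
All terms except the killing term are continuous. Put $\varpi=1+x^2$ for an upper test and $\varpi=1$ for a cylindrical function. Given $\varepsilon>0$, for $y'$ near $y$ we have $Q_k\varphi(y',x)\le Q_k\varphi(y,x)+\varepsilon\varpi(x)$. For small $\varepsilon$ the right side is negative on a neighbourhood of $B_k$. Its product with $\bar\lambda_k$ is then bounded above and upper semicontinuous in $(x,a)$. Apply the portmanteau theorem and let $\varepsilon\downarrow0$.
\end{proof}

We next build a penalty with strongly compact sublevel sets. Choose an even $\omega\in C^2$ that vanishes on $[-1,1]$, with $\omega''$ nondecreasing on $[0,\infty)$ and equal to $2$ on $[2,\infty)$. Put $\omega_R=R^2\omega(\cdot/R)$. Then $\omega_R\le x^2$, and $\omega_R\ge x^2/4$ for $|x|\ge4R$. Choose $R_1\ge1$ and $R_{n+1}\ge2R_n$ growing so fast that
\[
G=\lim_nG_n,\qquad G_n=x^2+\sum_{i\le n}\omega_{R_i},
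\]
is integrable for $\nu_0$ and $\tilde\nu_0$. For $x>0$ the intervals $(x/R_i,2x/R_i)$ are disjoint, so $G_n''(2x)\le G_n''(x)+2\le2G_n''(x)$. Taylor's formula then gives $xG_n'\le x^2G_n''\le16G_n$.

Let $g=G_n+e$, where $e\in C^2$ is even, $e(0)=0$ and $0\le e''\le2$. Then $g''+(1+|x|)|g'|\le C(1+g)$ with an absolute constant. Convexity gives $|yg'(x)|\le|xg'(x)|+|yg'(y)|$, which controls the dependence of the drift on the measure. Define
\[
\cE_g(t,\nu)=e^{-C_1(t+\sum_kL^k(\nu))}\Bigl(1+\sum_k\ip g{\nu^k}\Bigr).
\]
Both $Q_k\cE_g$ and $(\partial_t+\mathcal G^a+\frac12\sigma_0^2D^2)\cE_g$ are at most $(C-C_1)\cE_g$. We fix $C_1$ so that, for all these $g$ and both drifts,
\begin{equation}\label{eq:gauge}
Q_k\cE_g\le0,\qquad \cL^a\cE_g\le0 .
\end{equation}
For $\delta>0$ put $u_\delta=u-\delta\cE_G$ and $w_\delta=w+\delta\cE_G$. Since $G/x^2\to\infty$, the functions $u_\delta$ and $-w_\delta$ have compact superlevel sets.

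\begin{lemma}[Reduction to cylindrical tests]\label{lem:cyl}
For each cylindrical $\psi$, the function $u_\delta-\psi$ has a maximum point with the following property. If $t<T$ and $Q_k\psi<0$ on $B_k$ for all $k$, then $\cL^a\psi+c(a)\ge0$ for every $a$. The symmetric statement holds at a minimum point of $w_\delta-\psi$, with drift $\tilde b$, reversed inequalities for $Q_k\psi$ and $\cL^a\psi+c(a)$, and ``for some $a$''.
\end{lemma}

\begin{proof}
Fix $n$ and put $g_0=G_n$. Write $\mathsf u_i=u-\psi-\delta\cE_{g_i}$ and $s_i=\sup\mathsf u_i$. Given $g_{i-1}$, choose $y_i$ with $\mathsf u_{i-1}(y_i)>s_{i-1}-4^{-i}/n$. Put $g_i=g_{i-1}+2^{-i}\omega_{r_i}$, with $r_i$ so large that $\mathsf u_i(y_i)$ satisfies the same lower bound. For $j\ge i$,
\[
\mathsf u_i(y_j)\ge\mathsf u_j(y_j)\ge s_{i-1}-2\cdot4^{-i}/n\ge\mathsf u_{i-1}(y_j)-2\cdot4^{-i}/n .
\]
So the integrals of $\omega_{r_i}$ at $y_j$ are $O(2^{-i})$, uniformly in $j\ge i$. Hence $(y_j)$ has a strong limit point $y^n$, and $\mathsf u_i(y^n)\ge s_{i-1}-2\cdot4^{-i}/n$ for all $i$. It follows that $y^n$ maximizes $u-\psi-\delta\cE_{g^n}$, where $g^n=\lim_ig_i$ satisfies \eqref{eq:gauge}. It also follows that
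\[
(u-\psi-\delta\cE_{G_j})(y^n)\ge\sup(u_\delta-\psi)-1/n\qquad(j\le n).
\]
Thus the second moments of $(y^n)$ are uniformly integrable, and a subsequence converges to some $y$. Letting $n\to\infty$ and then $j\to\infty$ shows that $y$ maximizes $u_\delta-\psi$.

Suppose that the stated conditions hold at $y$. For large $n$ along the subsequence, $\psi+\delta\cE_{g^n}$ is admissible at $y^n$. The subsolution inequality and \eqref{eq:gauge} give $\cL^a\psi(y^n)+c(a)\ge0$, and Lemma~\ref{lem:usc} passes this to $y$. For $w$, also extract a limit of almost minimizing actions.
\end{proof}

Let $\mathcal Y$ be the Polish space of $y=(t,\nu,\tilde\nu)$ with $(t,\nu),(t,\tilde\nu)\in\cS$. Put $U(y)=u_\delta(t,\nu)-w_\delta(t,\tilde\nu)$ and $\mathfrak m(y)=m(\nu)+m(\tilde\nu)$.

A \emph{mode} $q=(p,a,\mu,\tilde\mu)$ consists of $p\ge0$, $a\in A$ and nonnegative measures $\mu^k,\tilde\mu^k$ on $\widehat\R$, with
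\[
|q|:=p+\sum_k\bigl(\mu^k(\widehat\R)+\tilde\mu^k(\widehat\R)\bigr)\le1 .
\]
Here $p$ is the speed of time and $\mu^k,\tilde\mu^k$ are the default fluxes. Modes form a compact metrizable space. Let $\mathcal Z$ be the set of $(y,q)$ such that $(T-t)(1-|q|)=0$ and, for each $k$ and for both copies,
\begin{equation}\label{eq:mode}
p\,\nu^k((-\infty,x_k))=0,\qquad \mu^k-p\lambda_k(\cdot,a)\nu^k\ \text{ is nonnegative and carried by }B_k .
\end{equation}
These conditions can be tested with compactly supported continuous functions, so $\mathcal Z$ is closed. For a cylindrical $\Psi=F(t,P\nu,P\tilde\nu)$ set
\[
\cA\Psi(y,q)=p\Bigl(\partial_t+\mathcal G^a+\tilde{\mathcal G}^a+\tfrac12\sigma_0^2(D+\tilde D)^2\Bigr)\Psi+\sum_k\bigl(\ip{Q_k\Psi}{\mu^k}+\ip{\tilde Q_k\Psi}{\tilde\mu^k}\bigr).
\]
Operators with a tilde act on $\tilde\nu$ and use $\tilde b$. The function $\cA\Psi$ is continuous, and
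\begin{equation}\label{eq:growth}
|\cA\Psi|^2\le C_\Psi\,\mathfrak m,\qquad U\le C-C^{-1}\mathfrak m .
\end{equation}

\begin{lemma}[Doubling]\label{lem:double}
For every cylindrical $\Psi$ there is $(y,q)\in\mathcal Z$ such that $y$ maximizes $U-\Psi$ and $\cA\Psi(y,q)\ge0$.
\end{lemma}

\begin{proof}
If some maximizer has $t=T$, take $|q|=0$. If at some maximizer $Q_k\Psi(x)\ge0$ or $\tilde Q_k\Psi(x)\ge0$ for some $k$ and $x\in B_k$, take the corresponding flux to be $\delta_x$. We may therefore assume that every maximizer satisfies
\begin{equation}\label{eq:signs}
t<T,\qquad Q_k\Psi<0\ \text{ and }\ \tilde Q_k\Psi<0\ \text{ on }B_k\text{ for all }k .
\end{equation}
The maximizers of
\begin{equation}\label{eq:pen}
u_\delta(t,\nu)-w_\delta(s,\tilde\nu)-\Psi(t,\nu,\tilde\nu)-j|t-s|^2
\end{equation}
stay in a compact set and accumulate at maximizers of $U-\Psi$ as $j\to\infty$. Fix $j$ so large that they all satisfy \eqref{eq:signs} and $s<T$.

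Project to finite dimension by setting
\[
\bar u(t,\xi)=\sup\{u_\delta(t,\nu):P\nu=\xi\},\qquad \bar w(s,\tilde\xi)=\inf\{w_\delta(s,\tilde\nu):P\tilde\nu=\tilde\xi\}.
\]
By compactness, these functions are upper and lower semicontinuous, and finite values are attained. Put $F^j=F(t,\xi,\tilde\xi)+j|t-s|^2$, take a maximum point of $\bar u-\bar w-F^j$, and let $H$ be the Hessian of $F^j$ there.

We apply the theorem of sums \cite[Theorem~3.2]{CIL}, after truncating $\bar u$ and $-\bar w$ far below their values at this point. For each $\varepsilon>0$ it gives matrices $X,Y$ with $\diag(X,-Y)\le H+\varepsilon H^2$, such that $(\nabla_{t,\xi}F^j,X)$ lies in the closed superjet of $\bar u$ and $(-\nabla_{s,\tilde\xi}F^j,Y)$ lies in the closed subjet of $\bar w$. Thus there are $F_i\in C^2$ such that $\bar u-F_i$ has a strict global maximum at $(t_i,\xi_i)\to(t,\xi)$, with $\bar u(t_i,\xi_i)\to\bar u(t,\xi)$ and with derivatives converging to the first jet. There are similar $\tilde F_i$ and $(s_i,\tilde\xi_i)$ for $\bar w$.

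Apply Lemma~\ref{lem:cyl} to $\psi_i=F_i(t,P\nu)$ and $\tilde\psi_i=\tilde F_i(s,P\tilde\nu)$. By strictness, the resulting points $(t_i,\nu_i)$ and $(s_i,\tilde\nu_i)$ attain $\bar u(t_i,\xi_i)$ and $\bar w(s_i,\tilde\xi_i)$. Along a subsequence they converge to a maximizer of \eqref{eq:pen}. By \eqref{eq:signs}, the conditions of Lemma~\ref{lem:cyl} hold for large $i$. Hence there are $a_i\in A$ with
\begin{equation}\label{eq:two}
\cL^{a_i}\psi_i(t_i,\nu_i)\ge-c(a_i)\ge\tilde\cL^{a_i}\tilde\psi_i(s_i,\tilde\nu_i).
\end{equation}
In view of the strict signs on $B_k$, this forces both states to be settled and to integrate the rates $\lambda_k(\cdot,a_i)$. Define $q_i$ by $\mu_i^k=p_i\lambda_k(\cdot,a_i)\nu_i^k$ and $\tilde\mu_i^k=p_i\lambda_k(\cdot,a_i)\tilde\nu_i^k$, with $p_i>0$ chosen so that $|q_i|=1$.

Multiply the difference of the outer terms in \eqref{eq:two} by $p_i$, and pass to a limit $q_i\to q$. The derivatives of $j|t-s|^2$ cancel. The matrices $X$ and $Y$ act only on the bounded vectors $(0,D(P\nu))$ and $(0,\tilde D(P\tilde\nu))$. The matrix inequality therefore gives
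\[
\cA\Psi(t,\nu,\tilde\nu,q)\ge-C_j\varepsilon,
\]
where $|q|=1$ and \eqref{eq:mode} holds. Choose $\varepsilon_j$ with $C_j\varepsilon_j\to0$, and take a limit point as $j\to\infty$.
\end{proof}

\begin{lemma}[One implicit step]\label{lem:step}
Let $h>0$. On $\{U>-\infty\}$ there is a Borel kernel $y\mapsto\pi_y$ of probability measures on $\mathcal Z$ such that
\[
\int U\,d\pi_y\ge U(y),\qquad \int(\Psi-h\cA\Psi)\,d\pi_y=\Psi(y)\quad\text{for all cylindrical }\Psi .
\]
\end{lemma}

\begin{proof}
Each set $\{\pi:\int U\,d\pi\ge r\}$ is weakly compact. By \eqref{eq:growth}, $\int\cA\Psi\,d\pi$ is continuous on it. Fix $y$ and $\Psi_1,\dots,\Psi_n$, and let $N$ be the vector with entries $\Psi_i(y)-\Psi_i+h\cA\Psi_i$. Then
\[
\mathcal C=\Bigl\{\Bigl(r,\int N\,d\pi\Bigr):\ \pi\in\mathcal P(\mathcal Z),\ -\infty<r\le\int U\,d\pi\Bigr\}
\]
is nonempty, closed and convex. Suppose that it misses $(U(y),0)$, and separate strictly. The coefficient of $r$ is nonnegative. Since $r$ is bounded above on $\mathcal C$, we can increase this coefficient slightly and normalize it to one. Taking Dirac masses, we obtain a linear combination $\Psi$ of the $\Psi_i$ with
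\[
(U-\Psi)(y)>(U-\Psi)(y')+h\cA\Psi(y',q)\qquad\text{for all }(y',q)\in\mathcal Z .
\]
This contradicts Lemma~\ref{lem:double}. The finite intersection property now gives one $\pi$ for all $\Psi$.

The set of suitable pairs $(y,\pi)$ has compact sections. It is Borel, because the equalities define a closed subset of each set $\{U(y)\ge r,\ \int U\,d\pi\ge r\}$. A Borel set with compact sections in a product of Polish spaces has a Borel selection \cite[Theorem~18.18]{Ke}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
\emph{Step 1: a limit process.} Let $h=\Theta/n$. Use the kernel to generate a chain $(Y_i,q_i)$ from $y_0=(t_0,\nu_0,\tilde\nu_0)$. Then $U(Y_i)$ is a submartingale bounded above, and
\[
\Psi(Y_i)-h\sum_{1\le l\le i}\cA\Psi(Y_l,q_l)
\]
is a martingale. Thus $\E\,\mathfrak m(Y_i)\le C$. By the maximal inequality, the chain stays in the compact set $\{U\ge-R\}$ with probability at least $1-C/R$ for large $R$, uniformly in $h$.

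Call $t,L^k,\tilde L^k,\ip f{\nu^k},\ip f{\tilde\nu^k}$, with $f\in C_c^\infty$, the \emph{coordinates}. They are bounded, and countably many of them separate points. For a coordinate $\xi$, apply the martingale property after step $i$ to $(\xi-\xi(Y_i))^2$ and to $(\xi-\xi(Y_i))^4$. Their generators are bounded by $C\mathfrak m^{1/2}$ and by $C\mathfrak m^{1/2}|\xi-\xi(Y_i)|$, respectively. This gives, in turn,
\[
\E|\xi(Y_{i+l})-\xi(Y_i)|^2\le Clh,\qquad \E|\xi(Y_{i+l})-\xi(Y_i)|^4\le C(lh)^{3/2}.
\]
By Kolmogorov's criterion and compact containment, the step interpolations are tight, with continuous limits. The measures $d\theta\,\delta_{q_{\lceil\theta/h\rceil}}(dq)$ lie in a compact space. Let $(Y,\Lambda)$ be a joint limit in law. Then $(Y_\theta,q)\in\mathcal Z$ for $\Lambda$-almost every $(\theta,q)$, and $\E\,U(Y_\Theta)\ge U(y_0)$. By \eqref{eq:growth}, every process $\Psi(Y_\theta)-\int_{r\le\theta}\cA\Psi(Y_r,q)\,d\Lambda$ is a martingale.

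\emph{Step 2: the driver.} Write $Y=(\ts,\nu,\tilde\nu)$ and $\Sigma_\xi=(D+\tilde D)\xi$. Testing with products shows that the martingale parts $N^\xi$ of the coordinates satisfy
\[
d\langle N^\xi,N^{\xi'}\rangle=\sigma_0^2\Sigma_\xi\Sigma_{\xi'}\int p\,\Lambda(d\theta,dq).
\]
Time and losses have $\Sigma_\xi=0$. So they are nondecreasing, $d\ts=\int p\,\Lambda(d\theta,dq)$, and their sum grows at unit speed while $\ts<T$. As $\Theta>T+2K$, we get $\ts(\Theta)=T$.

Choose coordinates $\xi_1,\xi_2,\dots$ whose $\Sigma_{\xi_i}$ all vanish only at $\nu=\tilde\nu=0$. Put $dz=\Sigma_{\xi_i}^{-1}dN^{\xi_i}$, where $i$ is the first index with $\Sigma_{\xi_i}\ne0$, and $dz=0$ if there is none. Then $d\langle z\rangle=\sigma_0^2\mathbf 1_{\{(\nu,\tilde\nu)\ne0\}}d\ts$. Moreover $dN^\xi=\Sigma_\xi\,dz$ for every $\xi$, because the difference has zero quadratic variation. Let $\alpha$ be the image of $p\,\Lambda$ under $(\theta,q)\mapsto(\theta,a)$. Then $(\ts,\alpha,z)$ is a driver.

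\emph{Step 3: the trajectories.} Condition (a) follows from \eqref{eq:mode}. Let $\zeta$ be the restriction to $[0,\Theta]\times\R$ of $\int(\mu^k-p\lambda_k\nu_\theta^k)\,\Lambda(d\theta,dq)$. For $f\in C_c^\infty$ we have obtained
\[
d\ip f{\nu^k}=\int_A\ip{b_kf'+\tfrac12\sigma_k^2f''-\lambda_kf}{\nu^k}\,d\alpha-\int_\R f\,d\zeta+\ip{f'}{\nu^k}\,dS+\tfrac12\ip{f''}{\nu^k}\,d\langle S\rangle .
\]
A cutoff extends this to $f=e^{\mathrm i\upsilon x}$, $\upsilon\in\R$. It\^o's product rule with $e^{-\mathrm i\upsilon S}$ removes the last two terms and gives \eqref{eq:traj} for this $f$. That identity contains no stochastic integral, so almost surely it holds for all $\upsilon$. Fourier inversion and approximation give it for all $f\in C_b^2$. The same argument applies to $\tilde\nu$. Finally, use $\E\,U(Y_\Theta)\ge U(y_0)$ with $\delta$ so small that the two penalties at $y_0$ sum to at most $\epsilon$.
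\end{proof}

\subsection{Survival bounds for trajectories}

Fix one driver and one trajectory. For $s>t_0$ let $\theta_s$ be the first point with $\ts=s$. Let $\theta_{t_0}$ be the last point with $\ts=t_0$. Put $\hat r=\theta_{\ts(r)}$, so that $\hat r=r$ for $d\ts$-almost every $r$. Define
\begin{align*}
X_\theta&=x+\int_{[0,\theta]\times A}b_k(X_r,\nu_r,a)\,d\alpha+\sigma_k(W_{\ts(\theta)}-W_{t_0})+S_\theta,\\
Z_\theta&=\exp\Bigl(-\int_{[0,\theta]\times A}\lambda_k(X_r,a)\,d\alpha\Bigr).
\end{align*}
The path $X$ is continuous, and it is nonincreasing on flat intervals.

\begin{lemma}\label{lem:sandwich}
For all Borel $f\ge0$ and all $\theta\in[0,\Theta]$,
\begin{align}
\ip f{\nu^k_\theta}&\ge\mathsf E^k\Bigl[f(X_\theta)Z_\theta;\ \min_{[0,\theta]}X>x_k\Bigr],\label{eq:low}\\
\ip f{\nu^k_{\hat\theta}}&\le\mathsf E^k\Bigl[f(X_{\hat\theta})Z_{\hat\theta};\ \min_{[0,\hat\theta]}X\ge x_k\Bigr].\label{eq:up}
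\end{align}
\end{lemma}

\begin{proof}
It suffices to take $f\in C_c^\infty$. Let $b(r,x)$, $\lambda(r,x)$ and $\lambda^n(r,x)$ be the $dr$-densities obtained by integrating $b_k$, $\lambda_k$ and $\lambda_k\wedge n$ against $\alpha$. Let $l(r,x)\ge0$ be bounded, Borel and uniformly Lipschitz in $x$. Put $H(r,x)=\E[f(X_\theta)\exp(-\int_r^\theta l(r',X_{r'})\,dr')\mid X_r=x]$. Then
\begin{equation}\label{eq:dual}
\ip f{\nu^k_\theta}=\ip{H(0,\cdot)}{\nu^k_0}+\int_0^\theta\ip{(l-\lambda)H}{\nu^k_r}\,dr-\int_{[0,\theta]\times\R}H\,d\zeta .
\end{equation}
To see this, mollify $b$ and $l$ in $x$, and let $H^\varepsilon$ be the corresponding function. Then $H^\varepsilon(r,\cdot+S_r)$ has bounded spatial derivatives and solves the backward Kolmogorov equation for the mollified version of $X-S$. Use it as a time-dependent test in \eqref{eq:traj}. This gives \eqref{eq:dual} for $H^\varepsilon$ and $l^\varepsilon$, with the extra term $\int\ip{(b-b^\varepsilon)\partial_xH^\varepsilon}{\nu^k_r}\,dr$. The mollified coefficients converge uniformly, and $\partial_xH^\varepsilon$ is bounded uniformly in $\varepsilon$. So \eqref{eq:dual} follows.

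For \eqref{eq:low}, take $l=\lambda^n+n\chi(x_k+\varepsilon-x)$ and let $n\to\infty$. By (a), the middle term in \eqref{eq:dual} has nonnegative lower limit. The last term tends to zero, because $H(r,x)\to0$ for $r<\theta$ and $x\le x_k$. The first term has lower limit at least $\mathsf E^k[f(X_\theta)Z_\theta;\min_{[0,\theta]}X\ge x_k+\varepsilon]$. Let $\varepsilon\downarrow0$.

For \eqref{eq:up}, take $l=\lambda^n+n\ts'(r)\chi(x_k-x)$. By (a), the middle term is nonpositive. Letting $n\to\infty$ gives
\[
\ip f{\nu^k_\theta}\le\mathsf E^k\bigl[f(X_\theta)Z_\theta;\ X_r\ge x_k\text{ for $d\ts$-almost every }r\le\theta\bigr].
\]
Let $\theta=\theta_s$ with $s>t_0$, and suppose that $X_r<x_k$ for some $r<\theta$. Let $r'<\theta$ be the last point with $\ts(r')=\ts(r)$. Then $X_{r'}<x_k$, and every right neighbourhood of $r'$ has positive $d\ts$-measure. So the event above fails. This proves \eqref{eq:up} at $\theta_s$. Letting $s\downarrow t_0$ proves it at $\theta_{t_0}$.
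\end{proof}

\subsection{Comparison principles for the killed HJB}

\begin{proof}[Proof of Theorem~\ref{thm:one}(i)]
Consider a trajectory in $\cS_M$. By the analogue of \eqref{eq:flow}, the event $\{\min_{[0,\theta]}X=x_k\}$ is $\mathsf E^k$-null. So the bounds of Lemma~\ref{lem:sandwich} agree at each $\theta_s$. Since $X$ is nonincreasing on flat intervals,
\[
\min_{[0,\theta_s]}X=\inf_{s'\in[t_0,s]}X_{\theta_{s'}} .
\]
Therefore $s\mapsto\nu_{\theta_s}$ solves the state equation for the continuous path $s\mapsto z_{\theta_s}$ and the image of $\alpha$ under $\ts$. By Proposition~\ref{prop:wp}, $\nu_{\theta_T}$ is settled and is determined by $\nu_0$ and the driver.

Nothing happens on the last flat interval. Indeed, put $e=L_\Theta-L_{\theta_T}$. Then $X_\Theta=X_{\theta_T}-(\Gamma e)_k$, and \eqref{eq:low} gives
\[
e_k\le\nu^k_{\theta_T}\bigl((-\infty,x_k+(\Gamma e)_k]\bigr)\le M_k(\Gamma e)_k .
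\]
So $e=0$. Now \eqref{eq:low} gives $\nu_\Theta\ge\nu_{\theta_T}$, and the masses agree, so $\nu_\Theta=\nu_{\theta_T}$.

Apply Proposition~\ref{prop:coupling} with $\tilde b=b$ and $\tilde\nu_0=\nu_0$. The terminal states coincide and are settled. Hence $u(t_0,\nu_0)-w(t_0,\nu_0)\le\epsilon$ for every $\epsilon>0$.
\end{proof}

When cascades occur, we replace uniqueness by an ordering of trajectories.

\begin{lemma}[Ordering through cascades]\label{lem:order}
Let Assumption~\ref{ass:two} hold. For one driver, let $(\nu_\theta)$ be a trajectory from $\tau_\varepsilon\nu$ with drift $b$, and let $(\tilde\nu_\theta)$ be a trajectory from $\nu$ with drift $b-\beta$. Suppose that either $\varepsilon>0=\beta$, or $\beta>0=\varepsilon$ and $\nu$ is regular. Then $\Phi^+(\nu_\Theta)\le\Phi(\tilde L_\Theta)$.
\end{lemma}

\begin{proof}
Pair the particle $X$ started at $x+\varepsilon$ with the particle $\tilde X$ started at $x$, using the same $W$. With $\gamma_r=\varepsilon+\beta(\ts(r)-t_0)$,
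\begin{equation}\label{eq:gap}
X_r-\tilde X_{\hat r}=\gamma_r+\bigl(\Gamma(\tilde L_{\hat r}-L_r)\bigr)_k .
\end{equation}
Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:lossgap}
L^k_\theta-\tilde L^k_{\hat\theta}\le\mathsf E^k\Bigl[\tilde Z_{\hat\theta}\mathbf 1_{\{\min_{[0,\hat\theta]}\tilde X\ge x_k\}}-Z_\theta\mathbf 1_{\{\min_{[0,\theta]}X>x_k\}}\Bigr].
\end{equation}
Put $e_k(\theta)=\sup_{r\le\theta}(L^k_r-\tilde L^k_{\hat r})^+$. Then $e(0)=0$. The increments of $e$ are bounded by those of $L$, so $e$ is continuous. We show that $e\equiv0$.

\emph{Step 1: there is $\theta$ with $e(\theta)=0$ and $\gamma_\theta>0$.} If $\varepsilon>0$, take $\theta=0$. Otherwise let $M$ be as in the definition of regularity. On $[0,\theta_{t_0}]$, \eqref{eq:low} gives $L_\theta-L_0\le\diag(M)\Gamma(L_\theta-L_0)$ as long as $L_\theta-L_0$ is small. By continuity, $L$ is constant on this interval, and so is $\tilde L$.

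Now let $\theta\downarrow\theta_{t_0}$ and put $\varepsilon_k=(\Gamma e(\theta))_k$, which tends to zero. By \eqref{eq:gap}, $X_r\ge\tilde X_{\hat r}-\varepsilon_k$ for $r\le\theta$. Monotonicity of $\lambda_k$ and \eqref{eq:weight} give $\mathsf E^k(\tilde Z_{\hat\theta}-Z_\theta)^+\le o(1)\varepsilon_k$. For a hard type, the first indicator in \eqref{eq:lossgap} exceeds the second only if $x\in[x^*,x^*+\varepsilon_k]$, where $x^*$ is the threshold of $\tilde X$ on $[0,\hat\theta]$. For every $W$ we have $x^*\to x_k$. The density is bounded, and is at most $M_k$ near $x_k$. So this interval has expected mass at most $(M_k+o(1))\varepsilon_k$. Taking suprema gives
\[
e_k(\theta)\le(M_k+o(1))(\Gamma e(\theta))_k .
\]
Hence $e(\theta)=0$ for some $\theta>\theta_{t_0}$, and there $\gamma_\theta>0$.

\emph{Step 2: propagation.} Let $\theta_1$ be the last zero of $e$, and suppose that $\theta_1<\Theta$. By Step~1, $\gamma_{\theta_1}>0$. For $\theta$ slightly larger than $\theta_1$ we have $(\Gamma e(\theta))_k<\gamma_{\theta_1}$ for all $k$. Then \eqref{eq:gap} gives $X_r\ge\tilde X_{\hat r}$ for all $r\le\theta$, and so $Z_\theta\ge\tilde Z_{\hat\theta}$. If $\varepsilon>0$, the inequality between the paths is strict. If $\varepsilon=0$, the event $\{\min_{[0,\theta]}X=x_k\}$ is null. In both cases the right side of \eqref{eq:lossgap} is nonpositive. This contradicts the choice of $\theta_1$.

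\emph{Step 3: the horizon.} Put $\Delta=\tilde L_{\hat\Theta}-L_\Theta\ge0$ and $\gamma=\gamma_\Theta>0$. The paths are now ordered on all of $[0,\Theta]$, and $X_\Theta=\tilde X_{\hat\Theta}+\gamma+(\Gamma\Delta)_k$. Lemma~\ref{lem:sandwich} gives
\[
\nu^k_\Theta\bigl(\{x\ge x_k+\gamma+(\Gamma\Delta)_k\}\bigr)\ge1-\tilde L^k_{\hat\Theta}.
\]
The complementary set therefore has mass at most $\Delta_k$. Thus $\Delta(\tau_{-\gamma}\nu_\Theta)\le\Delta$, and $\Phi^+(\nu_\Theta)\le\Phi(\tilde L_{\hat\Theta})\le\Phi(\tilde L_\Theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Part (i) follows from Proposition~\ref{prop:coupling} and Lemma~\ref{lem:order} with $\beta=0$.

For (ii) we use the common noise to absorb a small downward drift. Let $\beta>0$ satisfy $\beta\|w\|_\infty\le1/4$. Choose $\phi\in C^2(\R)$ with $1/4\le\phi'\le2$ and $\phi(r)=r-\beta r^2$ near $[-\|w\|_\infty,\|w\|_\infty]$. Suppose that an admissible lower test $\varphi$ touches $\phi(w)$ from below at a point with $t<T$. Then $\varphi_0=\phi^{-1}(\varphi)$ is an admissible lower test that touches $w$ there. At that point, the generator with drift $b-\beta$ satisfies
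\begin{align*}
\cL^a\varphi-\beta D\varphi+c(a)
&=\phi'\,\bigl(\cL^a\varphi_0+c(a)\bigr)+(1-\phi')c(a)-\beta\sigma_0^2(D\varphi_0)^2-\beta\phi'D\varphi_0\\
&\le\phi'\,\bigl(\cL^a\varphi_0+c(a)\bigr)+C\beta,
\end{align*}
where $C=2\|w\|_\infty\|c\|_\infty+\sigma_0^{-2}$. Hence
\[
w^\beta=w-\beta w^2+C\beta(T-t)
\]
is a supersolution for the drift $b-\beta$. Proposition~\ref{prop:coupling} and Lemma~\ref{lem:order} give $u(t,\nu)-w^\beta(t,\nu)\le\beta\|w\|_\infty^2$ for regular $\nu$. Let $\beta\downarrow0$.
\end{proof}

\subsection{Dynamic programming and the HJB characterization}

\begin{proof}[Proof of Theorem~\ref{thm:one}(ii)]
By Proposition~\ref{prop:wp}, the cost in \eqref{eq:V} is jointly continuous in $(t,\nu)$ and the control rule, for the metric $d$ on each set $\{m\le R\}$. So $V$ is $d$-continuous on these sets, and hence strongly continuous. The infimum is attained, and strict rules give the same value. The terminal condition also follows from Proposition~\ref{prop:wp}.

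Under each strict rule, $V(s,\nu_s)+\int_t^sc(a_r)\,dr$ is a continuous submartingale. Indeed, fix $s<s'$. By continuity, the states at time $s'$ admit a countable Borel partition such that one strict rule is $\varepsilon$-optimal on each cell. By freezing the earlier noise, we may take these rules to depend only on increments after $s'$. Paste them to the given rule at time $s'$, condition on the noise up to time $s$, and let $\varepsilon\downarrow0$.

Let an admissible upper or lower test $\varphi$ touch $V$ at $(t,\nu)$, with $t<T$. Put $\eta^k=\nu^k|_{(-\infty,x_k)}$. The particles of $\eta$ never contribute to \eqref{eq:T}, so the solution from $\nu$ is also the solution from $\nu\ominus\varepsilon\eta$. Thus $V(t,\nu\ominus\varepsilon\eta)=V(t,\nu)$. By \eqref{eq:ominus} and admissibility, $\eta=0$. So $\nu$ is settled.

Let $\varsigma=\inf\{s:X_s<x_k\}$, and let $f\in C^2$ have bounded second derivative. Apply It\^o's formula to $f(X)Z$ stopped at $\varsigma$, and then apply $\mathsf E^k$. The killing term is integrable, because $\int\lambda_kZ\,ds\le1$ and \eqref{eq:apriori} holds. With the nondecreasing process $N_s^k=\mathsf E^k[Z_\varsigma;\varsigma<s]$, which vanishes for soft types, we get
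\[
d\ip f{\nu^k}=\ip{b_kf'+\tfrac12(\sigma_k^2+\sigma_0^2)f''-\lambda_kf}{\nu^k}\,ds+\ip{f'}{\nu^k}\bigl(\sigma_0\,dW^0-(\Gamma\,dL)_k\bigr)-f(x_k)\,dN^k .
\]
In particular $dL^k=\ip{\lambda_k}{\nu^k}\,ds+dN^k$, so $N^k$ is continuous. The finite-dimensional It\^o formula gives
\begin{equation}\label{eq:ito}
d\varphi(s,\nu_s)=\cL^{a_s}\varphi\,ds+\sum_{k\text{ hard}}Q_k\varphi(x_k)\,dN^k+\sigma_0D\varphi\,dW^0 .
\end{equation}

Suppose that $\varphi$ is an upper test and $\cL^a\varphi+c(a)<0$ at $(t,\nu)$ for some $a$. By Lemma~\ref{lem:usc}, this inequality and admissibility persist on a bounded neighbourhood. Use the constant control $a$ up to the exit time. Then \eqref{eq:ito} contradicts the submartingale property.

Suppose that $\varphi$ is a lower test and $\inf_a\{\cL^a\varphi+c(a)\}>0$. By Lemma~\ref{lem:usc} and compactness of $A$, there is a bounded neighbourhood on which $\varphi$ is admissible and $\cL^a\varphi+c(a)\ge\varepsilon>0$ for all $a$. By Proposition~\ref{prop:wp} and compactness of $\mathcal R$, the expected time until exit or $T$ is at least some $c_0>0$, uniformly over strict rules. By \eqref{eq:ito} and the submartingale property, every strict rule then costs at least $V(t,\nu)+\varepsilon c_0$, which is impossible.

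So $V$ is a viscosity solution. Uniqueness follows from part (i).
\end{proof}

\section{Discussion and conclusion}\label{sec:end}

Comparison for the killed HJB equation does not depend on the number of populations, on ellipticity, or on a bound for the killing rate. Proposition~\ref{prop:coupling} reduces it to a statement about two trajectories with the same driver. In the subcritical regime they end at the same state. For monotone data, a small drift orders them through all cascades, and common noise makes the cost of that drift vanish with its size.

Several restrictions remain. The volatilities are constant, and all institutions receive the same action vector. Theorem~\ref{thm:two} excludes mean reversion, which destroys the monotone dependence on the loss path, and its second part makes no claim at irregular states. The examples in Proposition~\ref{prop:sharp} have no noise, so they do not settle the case $\rho(M)=1$ with nondegenerate noise.

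\appendix
\section{Technical verification for the steep-killing limit}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Step 1: convergence.} Let $t<T$. View $\cT$ and the maps $\cT_n$ of the approximating models as monotone maps on nondecreasing loss paths. Then $\cT_n\le\cT_{n+1}\le\cT$. By Proposition~\ref{prop:wp}, $\cT_n$ has a unique fixed point $L^n$, which is continuous. By Tarski's theorem, $L^n$ increases to a path $L^\infty$ that lies below the least fixed point $\underline L$ of $\cT$. This path is nondecreasing and left continuous.

The particles $X^n$ decrease to $X^\infty$. Fix $s>t$. If $\inf_{[t,s]}X^\infty\ge x_k$, the extra killing vanishes for all $n$. Otherwise $X^\infty<x_k$ on a subset of $[t,s]$ of positive measure, and $n\int_t^s\chi(x_k-X^n_r)\,dr\to\infty$. Hence $L^\infty_s=\cT(L^\infty)_s$ for $s>t$.

Let $L'$ be $L^\infty$ with its value at $t$ replaced by the right limit. This does not change the infima over $[t,s]$ for $s>t$, so $\cT L'\le L'$. Thus $\underline L\le L'$, and $L^n_T\uparrow\underline L_T$. The approximating costs are therefore an increasing sequence of continuous functions on the compact set of control rules. Their minima converge to the minimum of the limit, and that minimum is attained.

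\emph{Step 2: terminal conditions.} Clearly $v$ is lower semicontinuous and $v(T,\cdot)=\Phi\circ L$. Let $(t_j,\nu_j)\to(T,\nu)$. Fix $z$ and $\gamma>0$, and put $\Delta=\Delta(\tau_{-\gamma}\nu)$. Choose $\varepsilon>0$ with $\varepsilon\sum_\ell\Gamma_{k\ell}\le\gamma/4$ for all $k$.

Consider any approximating model, as long as each loss increment is at most $\Delta_k+\varepsilon$. A particle started above $x_k+(\Gamma\Delta)_k+\gamma/2$ can reach $x_k$ only if drift and noise move it by $\gamma/4$. By the portmanteau theorem, the type-$k$ increment is then at most
\[
\nu_j^k\bigl((-\infty,x_k+(\Gamma\Delta)_k+\gamma/2]\bigr)+o(1)\le\Delta_k+o(1),
\]
uniformly in $n$ and $\alpha$. By continuity of the losses, this bound holds up to $T$ for large $j$. Fatou's lemma gives $v^*(T,\nu)\le\Phi(L(\nu)+\Delta)$. Hence $v^*(T,\cdot)\le\Phi^+$.

\emph{Step 3: weak limits.} For a given loss path, replacing $\nu$ by $\nu\ominus\eta$ removes some particles and leaves the other paths unchanged. So it increases $\cT_n$, and $v(t,\nu)\le v(t,\nu\ominus\eta)$. Suppose that $t_j\to t$ and $d(\nu_j,\nu)\to0$. Let $\eta_j$ be the restriction of $\nu_j$ to $\{|x|>r_j\}$. If $r_j\to\infty$ slowly enough, then $\nu_j\ominus\eta_j\to\nu$ strongly. Therefore
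\begin{equation}\label{eq:weakusc}
\limsup_jv(t_j,\nu_j)\le v^*(t,\nu).
\end{equation}

\emph{Step 4: viscosity inequalities.} Let $\varphi$ be an upper test that is admissible at a maximum point $y=(t,\nu)$ of $v^*-\varphi$, with $t<T$. Choose $y_j'\to y$ and $n_j\to\infty$ with $V_{n_j}(y_j')\to v^*(y)$. Let $(f_i)\subset C_c^\infty$ determine measures and satisfy $\|f_i\|_{C^2}\le1$. Put
\[
\varphi_j(t',\nu')=\varphi(t',\nu')+|t'-t|^4+\sum_{i\le j}\sum_k2^{-i}\ip{f_i}{\nu'^k-\nu^k}^4 .
\]
These upper tests are $d$-lower semicontinuous and grow at least linearly in $m$. So $V_{n_j}-\varphi_j$ has a maximum point $y_j$, and $m$ is bounded along $(y_j)$. Comparison with $y_j'$ and \eqref{eq:weakusc} show that $y_j\to y$ for $d$ and that $\varphi(y_j)\to\varphi(y)$. The second fact forces the integrals of $g$ to converge, so $y_j\to y$ strongly.

Let $\cL_n^a$ be the generator of the $n$th model. For large $j$ we have $Q_k\varphi_j(y_j)<0$ on $B_k$. For fixed $n$, Theorem~\ref{thm:one} therefore gives
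\[
\cL_n^a\varphi_j(y_j)+c(a)\ge\cL^a_{n_j}\varphi_j(y_j)+c(a)\ge0 .
\]
The derivatives of $\varphi_j-\varphi$ at $y_j$ tend to zero uniformly in $x$. So the proof of Lemma~\ref{lem:usc} gives $\cL_n^a\varphi(y)+c(a)\ge0$. Since $\cL_n^a\varphi(y)\downarrow\cL^a\varphi(y)$, the function $v^*$ is a subsolution.

For $v$, reverse the signs, take $y_j'=y$, and extract a limit of almost minimizing actions. In place of \eqref{eq:weakusc}, use that $V_{n_j}\ge V_n$ for large $j$ and that each $V_n$ is $d$-continuous on $\{m\le R\}$.

\emph{Step 5: characterization.} Apply Theorem~\ref{thm:two} to the pairs $(v^*,v)$, $(u,v)$ and $(v^*,w)$. At regular states this gives (ii). For (i), put $\mathsf v(y)=v(t,\tau_y\nu)$. For every $\varepsilon>0$,
\[
\max\{u,v^*\}(t,\tau_y\nu)\le\mathsf v(y-\varepsilon),\qquad w(t,\tau_y\nu)\ge\mathsf v(y+\varepsilon).
\]
So $\mathsf v$ is nonincreasing, and (i) holds at all its continuity points.
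\end{proof}

\section{Two counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $K=1$, $x_1=0$, $\Gamma=1$, $\kappa=0$, $\Phi(L)=L$ and $\lambda_1=c=\sigma_0=\sigma_1=0$.

First let $b_1=0$ and $M=1$. At settled states $\cL^a\varphi=\partial_t\varphi$. Put $\nu_r=\mathbf 1_{(0,r)}dx$, and define on $\cS_M$
\[
E=\{(0,\nu_r):0\le r\le1\}\cup\{(t,0):0\le t\le T\},\qquad u=\mathbf 1_E,\qquad w=L+\Delta .
\]
The set $E$ is closed. The function $w$ is lower semicontinuous, because $\Delta$ is the increasing limit of the continuous iterates of \eqref{eq:cascade} from zero. With $\eta=\nu|_{(-\infty,0)}$, the number $\Delta(\nu)-\varepsilon|\eta|$ solves \eqref{eq:cascade} for $\nu\ominus\varepsilon\eta$. So $w(\nu\ominus\varepsilon\eta)\le w(\nu)$. By \eqref{eq:ominus}, an admissible lower test can touch $w$ only at a settled state, and there $\partial_t\varphi\le0$. Thus $w$ is a supersolution.

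Let an admissible upper test touch $u$ at a point with $t<T$. If the point is outside $E$, it minimizes $\varphi$. It is then settled by \eqref{eq:ominus}, and $\partial_t\varphi\ge0$. At a point $(t,0)$ we also have $\partial_t\varphi\ge0$. Contact at $(0,\nu_r)$ with $r>0$ is impossible, because $\frac d{dr}\varphi(0,\nu_r)=-Q_1\varphi(0)>0$. Thus $u$ is a subsolution. We have $u\le w$ at time $T$, but $u(0,\nu_1)=1>0=w(\nu_1)$.

Next let $b_1=-1$, and let $\nu$ be uniform on $(T,T+1)$. This state is regular. The path $L\equiv0$ is a solution from $(0,\nu)$, so $v(0,\nu)=0$. Every solution from $(0,\tau_{-\varepsilon}\nu)$ satisfies $L_T=\min\{1,\varepsilon+L_T\}$, so $L_T=1$. Hence $v^*(0,\nu)=1$. By Theorem~\ref{thm:three}, the pair $(v^*,v)$ satisfies the hypotheses of Theorem~\ref{thm:two}, and it violates the conclusion of part (ii).
\end{proof}

\end{document}
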